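# A Skeleton Dichotomy for Dominance in Acyclic CPR-nets with Unary Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional preference relational network (*CPR-net*) is written once and then applied to many databases. We ask on which databases a fixed acyclic network, with unary attributes and aggregators defined on sets, can efficiently decide whether one outcome dominates another. We show that dominance is NP-complete for a single tree-structured network with two attributes, even when the database is itself a tree. We then classify all classes of database graphs that are closed under topological minors. If the class has bounded treewidth and omits a *fan*, a *caterpillar* and a *brush*, dominance is polynomial for every fixed network of the above kind whose clauses are connected. Otherwise, it is NP-complete for the same two-attribute network. When clauses may be disconnected, a second dichotomy holds for classes closed under subgraphs, and the criterion is the absence of long paths. The polynomial algorithms depend nonconstructively on the network and the class.

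## 1 Introduction

A system that advises a user must often tell whether one option is better than another. With qualitative preferences, sorting the options does not settle this, since a consistent ranking also orders pairs on which the user's statements are silent. To justify a recommendation, or to discard an option safely, the system has to know whether the comparison follows from those statements. This is the *dominance* problem.

For CP-nets, dominance has been studied mainly through the dependency graph. With binary variables, it is polynomial on trees and polytrees, and NP-complete on directed-path singly connected graphs [3]. It is also NP-complete on polytrees with partially specified tables [8], and PSPACE-complete when cycles are allowed [9]. Related work in planning classifies families of causal graphs [2], and shows that bounded treewidth suffices when each variable needs only a bounded number of changes [4].

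The CPR-nets of Koriche [11] bring a second graph into play. A CPR-net is a template, and its ground variables come from a *skeleton* of objects and references. For instance, the entry

$$\texttt{meal(x)}:\texttt{light}\succ\texttt{full}\mid \texttt{member(x,y)},\ \texttt{member(z,y)},\ \texttt{cabin(z)}=\texttt{economy}$$

makes a traveler's preferred meal depend on the aggregated cabin of her party. The template is small and stable, while the skeleton is large and changes with each query. Koriche showed that acyclic templates of constant in-degree support polynomial optimization and ranking on all skeletons. In this paper, we ask *on which skeletons dominance is tractable for every fixed acyclic template*. To our knowledge, this question has not been considered. The positive results above do not answer it, since even a star-shaped skeleton can produce arbitrarily large complete bipartite graphs of ground dependencies.

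One might expect the answer to be bounded treewidth. Unless P = NP, this is the criterion for monadic second-order queries on classes closed under topological minors [12], and a similar dichotomy holds for probabilistic databases [1]. For preferences, this expectation fails. We construct one tree-structured CPR-net, with two unary attributes, whose dominance problem is NP-complete on trees. The reason is that the neighbors of an object of high degree can encode a long word in the *order* of their flips. A single edge of the skeleton can then pass this word to the next such object.

Our main result identifies all the obstructions, for acyclic networks with unary attributes, set aggregators and connected clauses. On a class closed under topological minors, dominance is NP-complete for our network if the class has unbounded treewidth, or contains all fans, all caterpillars or all brushes. *In every remaining case, it is polynomial for each fixed network.* The tractable classes may have both unbounded degree and arbitrarily long paths. If clauses may be disconnected, the criterion becomes the absence of long paths, that is, bounded treedepth. Gaps between treewidth and treedepth are known for reconfiguration [17] and synchronous dynamics [7]. Our criterion for connected clauses lies strictly between the two.

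## 2 Language and Semantics

We use the definitions of the short version of [11], restricted throughout to *unary* attributes. References may have any arity.

**Language.** Each attribute $\mathtt a$ has a finite set of values $\mathtt{V_a}$ and an aggregator $\gamma_{\mathtt a}:\wp(\mathtt{V_a})\to\mathtt{V_a}$. A CPR-net $N$ gives $\mathtt a$ a clause and a table. The clause has head $\mathtt a(\mathtt x)$. Its body consists of reference atoms and one atom $\mathtt b(\mathtt x_{\mathtt b})$ for each parent attribute $\mathtt b$. The table maps each tuple of parent values to a total order on $\mathtt{V_a}$.

The network is *acyclic* if its parent relation is acyclic and its bodies have join trees. It is *tree-structured* if, in addition, each attribute has at most one parent. We call it *connected* if, in every clause, each object variable is linked to the head variable through reference atoms. We write $a$ for the number of attributes, $d$ for the largest number of values, and $c\ge1$ for a bound on the number of atoms in a body.

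**Semantics.** A skeleton $K$ consists of finitely many typed objects and an interpretation of the references. A *match* of a clause at an object $o$ assigns objects of the right types to its object variables, sends $\mathtt x$ to $o$, and satisfies the reference atoms. We call $\mathtt b(o')$ a *ground parent* of $\mathtt a(o)$ if some match of the clause of $\mathtt a$ at $o$ sends $\mathtt x_{\mathtt b}$ to $o'$.

An *outcome* gives a value to every ground attribute. To find the order of $\mathtt a(o)$ in an outcome, apply each $\gamma_{\mathtt b}$ to the set of values of its ground parents of the form $\mathtt b(o')$, and consult the table. An *improving flip* replaces the value of one ground attribute by a better one in this order. We write $I\succ_N J$ if a nonempty sequence of improving flips leads from $J$ to $I$.

It is convenient to place flips on a time line. Given $I$ and $J$, a *trajectory* for a ground attribute $X$ is a step function on $\mathbb R$, with finitely many jumps, that starts at $J(X)$ and ends at $I(X)$. In a family of trajectories, $X$ is *legal* if at each of its jumps no ground parent jumps, and the jump is improving under the current values of the ground parents. A *schedule* is a family of trajectories in which every ground attribute is legal.

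**Lemma 1.** *Let $N$ be acyclic and $I\ne J$. Then $I\succ_N J$ if and only if a schedule exists. In any schedule, the numbers of jumps satisfy*
$$j(X)\le(d-1)\Big(1+\sum_{Y\text{ ground parent of }X}j(Y)\Big).$$
*In particular, dominance is in NP for fixed $N$.*

*Proof.* A sequence of flips gives a schedule. Conversely, simultaneous jumps in a schedule do not affect each other's orders, so they can be performed one at a time. While no ground parent jumps, $X$ has a fixed order and can improve at most $d-1$ times. This gives the inequality. Since dependency paths have fewer than $a$ edges, every schedule has polynomially many jumps. ∎

**Skeleton classes.** The *graph* of $K$ joins two distinct objects when they occur in a common reference tuple. For a graph class $\mathcal G$, the problem $\mathrm{Dom}(N,\mathcal G)$ asks whether $I\succ_N J$, given $K$, $I$ and $J$, under the promise that the graph of $K$ is in $\mathcal G$.

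A graph $H$ is a *topological minor* of $G$ if $G$ contains a subdivision of $H$. Starting from a path on $m$ vertices, we obtain

- the *$m$-fan* by adding one vertex adjacent to the whole path;
- the *$m$-caterpillar* by giving each vertex of the path $m$ leaves of its own;
- the *$m$-brush* by giving each vertex of the path a new neighbor, which has $m$ leaves of its own.

A class is *tame* if it has bounded treewidth and, for some $m$, none of its members has any of these three graphs as a topological minor. Examples are the classes of bounded treewidth and bounded degree, and the subdivisions of graphs of bounded treedepth.

## 3 Hard Skeletons

Our hard network $N^*$ has one object type, five binary references, and two attributes: a *clock* $\mathtt{clk}$ and an *observer* $\mathtt{obs}$.

Fix an ordered set $\Lambda$ of fourteen *labels*. A *reading* is an element of $R=\Lambda\times\{0,1,2\}$, and its second component is its *phase*. The values of $\mathtt{clk}$ form the disjoint union of $R$ and $\wp(R)$. Its aggregator sends a set $S$ to $S\cap R$, viewed as an element of $\wp(R)$. The clock has body $\mathtt r_1(\mathtt x,\mathtt y)$ and no parent. Its only order puts $\wp(R)$ below $R$, and compares readings by label and then by phase, larger being better.

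The observer has the body
$$\mathtt r_1(\mathtt x,\mathtt y_1),\ \mathtt r_2(\mathtt y_1,\mathtt y_2),\ \dots,\ \mathtt r_5(\mathtt y_4,\mathtt y_5),\ \mathtt{clk}(\mathtt y_5).$$
The objects reached from $o$ along this path form the *view* of $o$. A *test* is a property of subsets of $R$, and a *program* is a triple $(T_1,T_2,T_3)$ of tests. The program is *trivial* if its tests always hold. A value of $\mathtt{obs}$ is a program together with a *stage* in $\{0,1,2,3\}$.

Given a parent value $S\in\wp(R)$, observer values are compared first by program, in a fixed order. Within a program, and for $j<i$, stage $i$ is preferred to stage $j$ exactly when $S$ passes all of $T_{j+1},\dots,T_i$. This is a total order: the failed tests cut the stages into intervals, with increasing preference inside each interval and decreasing preference between intervals. The remaining rows of the table and the aggregator of $\mathtt{obs}$ are arbitrary. Thus $N^*$ is connected and tree-structured.

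Our instances assign a label and a program to each object. In $J$, all phases and stages are $0$. In $I$, all phases are $2$ and all stages are $3$. A *timing* moves each clock from phase $0$ to phase $2$, either directly or through one interval in phase $1$. An object is *active* in phase $1$ and *finished* in phase $2$.

**Lemma 2.** *In such an instance, $I\succ_{N^*}J$ if and only if some timing has the following property. For each object $o$, there are times $t_1\le t_2\le t_3$, at which no clock in its view jumps, such that the set of readings in its view at time $t_i$ passes its test $T_i$.*

*Proof.* In a schedule, labels and programs can only increase, and they end where they start. So they never change, and the clocks follow a timing. Let $t_i$ be the first time at which the observer of $o$ reaches a stage at least $i$. This jump starts below $i$, so it requires $T_i$. Conversely, the readings are constant near each $t_i$, so we may assume $t_1<t_2<t_3$. The observer then moves from stage $i-1$ to stage $i$ at time $t_i$. ∎

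We shall reduce from the following *supersequence problem*. Given nonempty binary words and numbers $n_0,n_1$ in unary, is there a word with exactly $n_0$ zeros and $n_1$ ones that contains each given word as a subsequence? Supersequence problems are known to be hard for words with two ones [13]. We use the same kind of words to prove the version needed here.

**Lemma 3.** *The supersequence problem is NP-hard.*

*Proof.* Take a vertex cover instance on $\{1,\dots,n\}$ with budget $k\le n$. Put $n_0=2n+1$ and $n_1=n+1+k$. The words are $0^g10^{n_0-g}$ for each odd $g\le n_0$, and
$$0^{2i}\,1\,0^{2j-2i-1}\,1\,0^{n_0-2j}$$
for each edge $\{i,j\}$ with $i<j$.

In a word with $n_0$ zeros, say that gap $g$ is *occupied* if some one is preceded by exactly $g$ zeros. The first words require precisely that all $n+1$ odd gaps be occupied. The word of $\{i,j\}$ embeds if and only if there are occupied gaps $g\ge2i$ and $g'\le2j$ with $g'-g\ge2j-2i-1$. The possible pairs are $(2i,2j-1)$, $(2i,2j)$ and $(2i+1,2j)$. Given the odd gaps, this says that $2i$ or $2j$ is occupied. As $k$ ones remain, a solution exists exactly when there is a vertex cover of size at most $k$. ∎

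**Theorem 1.** *$\mathrm{Dom}(N^*,\mathcal G)$ is NP-complete when $\mathcal G$ consists of the subgraphs of fans, the subgraphs of caterpillars, the subgraphs of brushes, or the planar graphs of maximum degree three. In particular, it is NP-complete on trees.*

*Proof.* For the first three classes, take an instance of the supersequence problem. Concatenate its words, with one blank between consecutive words, to get a string $\sigma_1\cdots\sigma_q$. Create a path $v_0,\dots,v_q$. For $1\le i\le q$, we use a *center* $h_i$ and a *pool* $P_i$ of objects, of which $n_0$ carry the letter $0$ and $n_1$ carry the letter $1$.

- For caterpillars, $h_i=v_i$ and the pools are disjoint.
- For brushes, the centers are distinct new objects and the pools are disjoint.
- For fans, all centers are one new object and all pools are one pool.

The references $\mathtt r_1,\mathtt r_2,\mathtt r_4,\mathtt r_5$ contain all loops $(o,o)$, while $\mathtt r_3$ contains the loops on pool members only. In addition, for $1\le i\le q$ and $x\in P_i$, we include
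$$\mathtt r_1(x,h_i),\quad \mathtt r_2(h_i,v_i),\quad \mathtt r_3(v_{i-1},v_i),\quad \mathtt r_4(v_i,h_i),\quad \mathtt r_5(h_i,x),\quad \mathtt r_5(v_i,v_{i-1}).$$
The graph is in the required class, and it is a tree for caterpillars and brushes. The view of $v_{i-1}$ is $\{v_{i-1},v_i,h_i\}\cup P_i$. When the pools are disjoint and $i<q$, the view of $x\in P_i$ is $\{x,v_i,v_{i+1},h_{i+1}\}\cup P_{i+1}$.

Two labels record the parity of the path vertices. Four more record the letter of a pool member and the parity of its pool, taken to be odd for fans. A seventh label is used for centers outside the path. A pool is *quiet* if none of its members is active, and it *shows* $b$ if a member with letter $b$ is active. The labels make the following tests expressible.

If $\sigma_i$ is a letter, $v_{i-1}$ receives the program
$$(\,v_{i-1}\text{ is finished and }P_i\text{ is quiet};\quad P_i\text{ shows }\sigma_i;\quad v_i\text{ is not finished and }P_i\text{ is quiet}\,).$$
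When the pools are disjoint and $i<q$, each $x\in P_i$ with letter $b$ receives
$$(\,x\text{ is active and }P_{i+1}\text{ is quiet};\quad P_{i+1}\text{ shows }b;\quad x\text{ is active and }P_{i+1}\text{ is quiet}\,).$$
All other programs are trivial.

Suppose that a timing satisfies Lemma 2, and let $v_i$ finish at time $\theta_i$. If $\sigma_i$ is a letter, the first program yields a member of $P_i$ with letter $\sigma_i$ whose active interval is nonempty and lies within $(\theta_{i-1},\theta_i)$. The second program yields a member of $P_{i+1}$ with the same letter and a nested active interval. Repeating this, we reach such a member of $P_q$. For fans, we are in $P_q$ already. Hence, listing $P_q$ by the times at which its members leave phase $0$ gives a common supersequence.

Conversely, let $W$ be a solution, and number the members of each pool so that they spell $W$. Make member $p$ of $P_i$ active from $p-\varepsilon_i$ to $p+\varepsilon_i$, where $\varepsilon_i=1/(4+i)$. For fans, use $\varepsilon_1$. The second program succeeds at times $p-\varepsilon,\ p,\ p+\varepsilon$ for any $\varepsilon\in(\varepsilon_{i+1},\varepsilon_i)$. If a given word embeds at positions $p_1<\dots<p_s$, let its $s+1$ path vertices jump to phase $2$ at times $\frac12,\ p_1+\frac12,\dots,\ p_s+\frac12$. The blanks ensure that different words use different vertices. All other clocks jump at time $0$. The first program, for a letter placed at position $p$, succeeds at times $p-\frac13,\ p,\ p+\frac13$.

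For the last class, we use the NP-completeness of satisfiability for formulas with a planar incidence graph, at most three literals per clause, and at most three occurrences per variable [5]. At each variable $x$, subdivide one incident edge by a vertex $x'$. Let $\mathtt r_1$ link each clause to its neighbors. Let $\mathtt r_2,\dots,\mathtt r_5$ contain all loops, and add $(x,x')$ and $(x',x)$ to $\mathtt r_2$. The view of a clause consists of $x$ and $x'$ for each of its variables.

Each variable shares a clause with at most six others, so seven colors distinguish the variables of every clause. Label $x$ and $x'$ by this color and by whether they are primed. The first test of a clause holds if, for some positive literal $x$, the object $x$ is finished and $x'$ is not, or, for some negative literal $\neg x$, the object $x'$ is finished and $x$ is not. All other tests always hold. A successful timing gives a satisfying assignment by making $x$ true when it finishes before $x'$. Conversely, a satisfying assignment gives a successful timing by ordering each pair in this way. ∎

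The large aggregator serves only to keep the in-degree at one. We could instead use one clock attribute per label, with values $0,1,2$, aggregated by the maximum for the order $0<2<1$. Each object keeps the clocks of the other labels at $0$. Every test above depends only on these maxima, so Theorem 1 also holds for a fixed acyclic network whose aggregators are maxima.

## 4 Tractable Skeletons

Fix a connected acyclic network $N$, and a tame class with treewidth at most $w$ and parameter $m$. Constants in this section depend only on $N$, $w$ and $m$. We first arrange the skeleton into a tree of constant height. We then summarize its large leaves by finite data, and decide dominance from the resulting tree.

Let $G$ be the graph of the skeleton. A *hub* is a vertex of degree greater than $4m^2$. Let $U$ consist of the hubs and their neighbors. A *chain* of order $j$ is a sequence of $j$ disjoint connected vertex sets, each meeting $U$, in which consecutive sets are joined by an edge.

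**Lemma 4.** *$G$ has no chain of order $\ell=18m^4$.*

*Proof.* A *comb* is a path, called the spine, together with disjoint paths, called legs, one starting at each spine vertex. Legs may have length zero. We use two observations about combs in $G$.

(i) A comb with $k^2$ marked vertices contains a comb with $k$ legs ending at marked vertices. Either $k$ legs contain a marked vertex and can be shortened, or one leg contains $k$ marked vertices and can serve as the spine.

(ii) Every vertex $h$ has fewer than $3m^2$ neighbors on any comb. Indeed, deleting $h$ leaves at most three combs. If one contained $m^2$ neighbors of $h$, then (i) would give a subdivided $m$-fan centered at $h$.

Suppose that a chain of order $\ell$ exists. Run a path through its sets in order, and connect this path to $U$ by a shortest path inside each set. We get a comb with $\ell$ legs ending in $U$. Assign to each of these ends a hub equal or adjacent to it. By (ii), each hub is assigned at most $3m^2$ times, so at least $6m^2$ hubs are assigned.

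If $4m^2$ of them lie on the comb, apply (i). Otherwise, at least $2m$ lie outside it, and we append each to a leg to which it was assigned. In both cases, we obtain a comb with $2m$ legs ending at hubs. Among these legs, either $m$ have length zero or $m$ have positive length. By (ii), each of the corresponding $m$ hubs has more than $m^2$ neighbors outside this comb, so we can greedily give each $m$ leaves of its own. This yields a subdivided $m$-caterpillar or $m$-brush, a contradiction. ∎

The next lemma is a form of the relation between rooted path minors and treedepth found by Hodor, La, Micek and Rambaud [10]. Bounded treewidth allows a short proof.

**Lemma 5.** *In polynomial time, the objects can be distributed among the nodes of a rooted tree of height at most $\ell$ so that:*

1. *adjacent objects lie on a common root-to-leaf branch;*
2. *every node holds at most $w+1$ objects, except for designated leaves, called* pieces*, which hold no object of $U$.*

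*Proof.* Let $D$ be a connected vertex set whose longest chain has order $j\ge1$. Any two chains of order $j$ in $D$ share a vertex. Otherwise, join them by a shortest path in $D$, and absorb its interior into the set where it starts. From each chain, keep the set touched by the path and the longer side of that set. Each chain contributes at least $(j+1)/2$ sets, which gives a longer chain.

The unions of the chains of order $j$ are therefore pairwise intersecting connected sets. By the Helly property of subtrees, one bag of a tree decomposition of $G[D]$ meets all of them. So we can delete at most $w+1$ vertices from $D$ and leave no chain of order $j$.

Start with an empty root, and process each component of $G$ as a child. A component that avoids $U$ becomes a piece. For any other component, put the deleted vertices at a node and process the remaining components as its children. Lemma 4 bounds the height. To find the tree, try all sets of at most $w+1$ vertices at each step. The recursion has constant depth and takes polynomial time. ∎

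**Summaries.** The *depth* of an object is its distance in $G$ from the objects that lie in no piece, and may be infinite. An object is *kept* if its depth is at most $(a+2)c$. It is *outer* if its depth is at most $(a+1)c$, and *inner* otherwise. The *interface* of a piece consists of its kept objects of depth greater than $ac$. We apply the same terms to ground attributes.

Each piece has boundedly many kept objects. Indeed, its outside neighbors lie at its ancestors, so there are at most $\ell(w+1)$ of them. Since the piece avoids $U$, neither these neighbors nor its own objects are hubs.

As $N$ is connected, a match at $o$ stays within distance $c$ of $o$. If a ground attribute has depth greater than $ac$, all its ancestors in the ground dependency graph have depth greater than $c$. Their matches stay inside the piece, so they have boundedly many ground parents. By Lemma 1, there is a constant $M$ such that every ground attribute of depth greater than $ac$ jumps at most $M$ times in every schedule.

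The *profile* of a piece is the set of families of trajectories on its interface that extend to all its ground attributes of depth greater than $ac$, so that each trajectory has at most $M$ jumps and all inner attributes are legal. Membership depends only on the *pattern* of the family, that is, its sequences of values and the relative order of its jump times, including ties. There are boundedly many patterns with at most $M$ jumps per trajectory.

Number the kept objects at each node. Give each node a *tag* describing the kept objects on the path from the root to that node, identified by level and number. The tag records their types, their depths, their values in $I$ and $J$, and all reference tuples among them. The tag of a piece also records its profile. Tags range over a fixed finite set, and we call the tagged tree the *summary* of the instance. Every reference tuple lies on one branch, so the summary determines the skeleton induced on the kept objects.

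A summary is *solvable* if its kept attributes have trajectories such that the outer attributes are legal in this induced skeleton, and the family on each interface belongs to its profile.

**Lemma 6.** *The summary can be computed in polynomial time. It is solvable if and only if the instance has a schedule.*

*Proof.* Matches at outer objects use only kept objects. Matches at inner objects use only objects of the same piece with depth greater than $ac$. Together with the bound $M$, this shows that a schedule restricts to a solution of the summary. Conversely, a solution extends independently into each piece, and the result is a schedule.

To compute the profile of a piece $D$, we test each pattern by a constraint network, as in factored planning [4]. There is one variable for each object of $D$ with depth greater than $ac$. Its values are tuples of trajectories with at most $M$ jumps each, at times in $\{1,\dots,aM|D|\}$. These times suffice because only their order matters, and the domains have polynomial size. One constraint imposes the pattern on the interface. For each inner object, a constraint on its ball of radius $c$ imposes legality.

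Take a tree decomposition of $G[D]$ of width at most $w$. Replace each vertex by its ball of radius $c$ in $G[D]$, and add the interface to every bag. Since degrees in $D$ are bounded, this gives a decomposition of bounded width that covers all constraints. The network is therefore solvable in polynomial time [6]. ∎

**Foldings.** A node may still have many children, and an outer attribute may jump many times. To handle this, we compare summaries with each other. A *folding* of $S'$ onto $S$ is a tag-preserving map $f$ that sends the root to the root, and the children of each node $u$ *onto* the children of $f(u)$. We write $S\sqsubseteq S'$ if a folding exists.

Equivalently, $S\sqsubseteq S'$ if and only if the following three conditions hold:

1. the roots have the same tag;
2. the child subtrees of $S$ can be matched with distinct child subtrees of $S'$ lying above them for $\sqsubseteq$;
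3. every child subtree of $S'$ lies above some child subtree of $S$.

Hence $\sqsubseteq$ can be tested in polynomial time, bottom-up, by bipartite matching.

**Lemma 7.** *If $S\sqsubseteq S'$ are summaries and $S$ is solvable, then $S'$ is solvable.*

*Proof.* The folding $f$ induces a map $\varphi$ on kept objects, sending the $i$th object of a node $u$ to the $i$th object of $f(u)$. Each reference tuple is recorded in a tag, so $\varphi$ is a homomorphism. It also preserves types, depths, and values in $I$ and $J$.

Let $o$ be a kept object at a node $u$ of $S'$. Since $f$ maps children onto children, we can choose, from the root downward, a parent-preserving map $g:S\to S'$ with $f\circ g=\mathrm{id}$ and $g(f(u))=u$. It preserves tags, so it induces a homomorphism $\psi$ with $\varphi\circ\psi=\mathrm{id}$ and $\psi(\varphi(o))=o$. Thus $\varphi$ sends matches at $o$ to matches at $\varphi(o)$, and $\psi$ lifts every match at $\varphi(o)$. It follows that $\varphi$ maps the ground parents of $\mathtt a(o)$ onto those of $\mathtt a(\varphi(o))$.

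Give $\mathtt a(o)$ the trajectory of $\mathtt a(\varphi(o))$ in a solution of $S$. The two attributes see the same sets of parent values at all times, and their parents jump at the same times. So legality is preserved. The profile conditions are preserved because profiles are part of the tags. ∎

A quasi-order is a *well-quasi-order* if each subset has a finite *basis*, that is, finitely many members such that every member lies above one of them. We use the following standard facts on the stronger notion of *better-quasi-order* (bqo) [14, 15]:

- Finite quasi-orders are bqo, and every bqo is a well-quasi-order.
- Finite products of bqos are bqo. If $Q$ is bqo, so are its finite sequences under Higman's subsequence embedding, and its downward closed sets under inclusion.
- A quasi-order is bqo if it has a map $e$ into a bqo such that $e(x)\le e(y)$ implies $x\le y$.

**Lemma 8.** *Finite trees of bounded height over a finite set of tags are well-quasi-ordered by $\sqsubseteq$.*

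*Proof.* We show by induction that the set $Q_h$ of trees of height at most $h$ is bqo. The set $Q_0$ is finite. Map $S\in Q_{h+1}$ to the triple formed by its root tag, a list of its child subtrees, and the set $E(S)$ of trees in $Q_h$ that lie above none of these subtrees. The set $E(S)$ is downward closed. With tags compared by equality, the triples therefore belong to a bqo.

Suppose that the triple of $S$ is below that of $S'$. The first two components give conditions 1 and 2. A child subtree of $S'$ is not in $E(S')$, hence not in $E(S)$, which gives condition 3. So $S\sqsubseteq S'$. ∎

Combining these lemmas with Theorem 1 gives the classification.

**Theorem 2.** *Let $\mathcal G$ be closed under topological minors. If $\mathcal G$ is tame, then $\mathrm{Dom}(N,\mathcal G)$ is solvable in polynomial time for every fixed connected acyclic CPR-net $N$ with unary attributes. Otherwise, $\mathrm{Dom}(N^*,\mathcal G)$ is NP-complete.*

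*Proof.* Suppose that $\mathcal G$ is tame. By Lemma 8, the solvable summaries have a finite basis, which depends only on $N$, $w$ and $m$. By Lemma 7, a summary is solvable exactly when it lies above a member of this basis. The algorithm rejects if $I=J$. Otherwise, it computes the summary and compares it with each member of the basis. It is correct and polynomial by Lemmas 1 and 6.

Suppose that $\mathcal G$ is not tame. If its treewidth is unbounded, every planar graph is a minor of one of its members [16]. A minor of maximum degree three is also a topological minor, so $\mathcal G$ contains all planar graphs of maximum degree three. If its treewidth is bounded, then for every $m$ it contains the $m$-fan, the $m$-caterpillar or the $m$-brush. One family occurs for infinitely many $m$, so $\mathcal G$ contains that whole family and its subgraphs. In each case, Theorem 1 applies. ∎

For classes closed under minors, tameness amounts to omitting one fan and one caterpillar. Indeed, fans are planar, so omitting one bounds the treewidth, and the $m$-caterpillar is a minor of the $m$-brush.

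Finally, a disconnected clause can aggregate over the whole database. It can then play the role of the center of a fan, and long paths become an obstruction.

**Theorem 3.** *Let $\mathcal G$ be closed under subgraphs. If $\mathcal G$ omits some path, then $\mathrm{Dom}(N,\mathcal G)$ is solvable in polynomial time for every fixed acyclic CPR-net $N$ with unary attributes, connected or not. Otherwise, it is NP-complete for one such network with three attributes.*

*Proof.* If a path is omitted, a depth-first search forest has bounded height, and adjacent objects lie on a common branch. Add an empty root, and form the summary with one object at every other node and no pieces. All objects are kept and outer, so solvability means that a schedule exists. Lemmas 7 and 8 do not use connectedness, and the algorithm of Theorem 2 applies.

Otherwise, $\mathcal G$ contains every path together with any number of isolated vertices. Modify $N^*$ by adding a second clock $\mathtt{clk}'$ and giving the observer the body
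$$\mathtt r_1(\mathtt x,\mathtt y),\ \mathtt{clk}(\mathtt y),\ \mathtt{clk}'(\mathtt z).$$
Its tests are applied to the union of the two sets of readings. In the fan construction of Theorem 1, remove the center and replace all reference tuples by $\mathtt r_1(v_{i-1},v_{i-1})$ and $\mathtt r_1(v_{i-1},v_i)$. Path vertices use $\mathtt{clk}$ and pool members use $\mathtt{clk}'$. Unused clocks receive the label of the center, which all tests ignore. Each $v_{i-1}$ sees the same relevant readings as before, so the reduction is unchanged. ∎

In both theorems, the proof establishes the existence of the finite basis but gives no method for computing it from the network. The positive results also rely on aggregators being defined on sets. Lemma 7 duplicates objects, so the argument does not cover aggregators that count multiplicities.
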